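\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{question}{Question}
\newtheorem{answer}{Result}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\avg}{avg}

\title{Reaching Market Equilibrium by Repeating the Recursive Lift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large Fisher market can be solved approximately by clustering similar buyers, dividing the supply among the clusters, and solving a local market inside each cluster. The last step is known as the recursive lift. We ask what happens if the clusters are drawn at random and the lift is repeated. With $k$ clusters per round, reducing the logarithmic loss in Nash social welfare to $\eps$ takes $\Theta(k/\eps)$ rounds in the worst case, after a short initial phase. Our main result is that when the market has a good abstraction, random \emph{pairs} of buyers profit from it without ever finding it. Provided that each buyer holds back a tiny reserve, the number of rounds then no longer grows with the number of buyers or items. For valuation matrices of rank $d\geq4$ the worst-case number of rounds is $\Theta_d(\eps^{-(d+1)/2})$, and the same holds for $d=3$ up to logarithmic factors. The process uses neither the rank nor a factorization, and the bounds involve no condition number or incoherence parameter.
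\end{abstract}

\section{Introduction}

\citet{kroer} compute approximate equilibria of large markets through abstractions. They fit a low-rank model to the valuations, merge similar buyers into representatives, and solve the small market that results. Their \emph{recursive lift} then treats the bundle won by each representative as the supply of a local market, whose participants are the buyers it represents. The local markets can be solved in parallel. In their pipeline this is done once, to polish the solution of the abstraction.

The recursive lift can, however, be applied to any allocation and any clustering, and it never lowers Nash social welfare. So one can skip the abstraction altogether: shuffle the buyers into clusters, let each cluster pool its holdings and solve its local market, and shuffle again. With clusters of size two, this is a process of random bilateral meetings with no global prices and no coordinator. We determine how many rounds it needs.

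For arbitrary markets the answer is of order $k/\eps$, where $k$ is the number of clusters and $\eps$ is the loss in the logarithm of Nash social welfare. With pairs, every buyer may thus have to meet every other buyer about $1/\eps$ times.

The answer changes for the markets where abstraction works. Suppose that a market is well approximated by one with $N$ representative buyers or items. We show that random pairs match the accuracy of that approximation, up to a constant factor and an additive $\eps$, in a number of rounds polynomial in $N$ and $1/\eps$. For markets of rank $d$ we find the exact exponent: each buyer needs about $\eps^{-(d+1)/2}$ meetings, however large the market is.

The reason is that in such a market a misplaced item has many acceptable recipients, so a random partner is often one of them. The difficulty is that the converse can fail. A local market moves every item to whoever wants it more, even if neither buyer wants it much. The items that many buyers need may therefore pile up with a few holders, whom those buyers rarely meet. Nash social welfare alone does not show that these hoards are dispersed. We control them with a second potential function, which trades the entropy of the wealth distribution against the utility of the best-off buyers.

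\section{Related Work}

The recursive lift is due to \citet{kroer}, who prove that one application does at least as well as splitting each representative's bundle proportionally. They do not iterate it. \citet{pop} solve large allocation problems by a single random partition into subproblems.

Exchange within small groups is a classical subject. \citet{feldman} and \citet{goldman} give conditions under which optimality for small groups implies Pareto optimality, and \citet{axtell} studies the computational cost of bilateral exchange. Trades in that literature benefit both parties, and the limit depends on the path. Our meetings maximize a product of utilities, so one party may lose, and the target is the equilibrium from equal incomes. With identical valuations, the process reduces to randomized gossip averaging \citep{boyd}.

The closest convergence rates are those for random block-coordinate methods under a coupling constraint. \citet{nng} treat smooth objectives. \citet{np} allow separable constraints such as nonnegativity, and need $O(n^2/\eps)$ pair updates for $n$ blocks. These bounds depend on smoothness and distance constants. Our Theorem~\ref{thm:general} follows the same plan of comparing each update with a short step toward the optimum, but has no such constants. Theorems~\ref{thm:abstraction} and~\ref{thm:rank} bring the number of pair updates down from quadratic to linear in $n$. Among dynamics designed for Fisher markets, proportional response \citep{bdx} uses the whole valuation matrix in each step, and the methods of \citet{nan} use a whole row or column. Low rank has also been exploited by centralized algorithms, most recently for rank-two markets with chores \citep{kmn}.

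Our treatment of low rank uses the construction of \citet{dudley} for approximating convex bodies. The resulting balance between the number of cells and their error resembles the quantization argument of \citet{eckstein} for regularized optimal transport. Our lower bounds rest on cyclic misallocations, which are also known to obstruct domain decomposition in optimal transport \citep{bms}.

\section{Fisher Markets and the Recursive Lift}

There are $n$ buyers, each with budget $1$, and $m$ divisible items, each with supply $1$. The valuation matrix $V\in\R_+^{n\times m}$ has rows $v_i$ and no zero row or column. An allocation $X\in\R_+^{n\times m}$ has rows $x_i$ that sum to the all-ones vector $\one$. We write $\circ$ for the entrywise product, $\avg$ for the average over buyers, $\ind[\cdot]$ for an indicator, and $y_+=\max(y,0)$.

A market equilibrium $(p,X^*)$ consists of prices and an allocation at which every buyer spends her budget on items that maximize $v_{ij}/p_j$. The prices are positive and sum to $n$. By \citet{eg}, $X^*$ maximizes $W(X)=\avg\log(v_i\cdot x_i)$, the logarithm of the geometric-mean Nash social welfare.

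\begin{defn}
The \emph{loss} of an allocation $X$ is $\ell(X)=W(X^*)-W(X)$.
\end{defn}

Scaling the rows of $V$ changes neither the loss nor the process defined below. In particular, we may scale them so that
\begin{equation}\label{eq:scale}
v_{ij}\leq p_j\ \text{ for all } i,j,\qquad v_{ij}=p_j\ \text{ whenever } x^*_{ij}>0 .
\end{equation}
Every equilibrium utility is then $1$, and $\avg(v_i\cdot x_i)\leq1$ for every $X$. Let $\phi(z)=z-1-\log z$. It follows that $\ell(X)\geq\avg\phi(v_i\cdot x_i)\geq\frac12\avg(1-v_i\cdot x_i)_+^2$. Hence the relative regret at equilibrium prices has root mean square at most $\sqrt{2\ell(X)}$, and so does the relative shortfall from the proportional share.

\begin{defn}
The \emph{repeated lift} with $k$ clusters and reserve $\rho\geq0$ maintains an allocation $X$, and assigns buyer $i$ the utility
\[
u_i=v_i\cdot(x_i+\rho\one/n).
\]
In each round the buyers are partitioned uniformly at random into $k$ clusters of size $n/k\geq2$. Each cluster $S$ redistributes all of $\sum_{i\in S}x_i$ among its members so as to maximize $\prod_{i\in S}u_i$. Ties may be broken in any way that does not depend on future rounds. The \emph{output} gives buyer $i$ the bundle $(x_i+\rho\one/n)/(1+\rho)$, and $\ell_T$ denotes its loss after $T$ rounds. The case $k=n/2$ is the \emph{pairwise lift}.
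\end{defn}

For $\rho=0$, a round is exactly a recursive lift. A positive reserve sets aside a fraction $\rho/(1+\rho)$ of the supply for equal division. In either case $\ell_T$ is nonincreasing in $T$.

\section{Convergence of Repeated Lifts}

\begin{question}
How many rounds does the repeated lift need? Does it benefit from a good abstraction of the market when it is not told of one?
\end{question}

\begin{answer}[Informal]
Loss $\eps$ takes about $k/\eps$ rounds in general. If the market has a small abstraction, then the pairwise lift needs a number of rounds that does not depend on $n$ or $m$. In rank $d\geq3$ this number is about $\eps^{-(d+1)/2}$. The first and last of these bounds are tight.
\end{answer}

\subsection{Arbitrary Markets}

Let $q=(n/k-1)/(n-1)$ be the probability that two given buyers share a cluster. It satisfies $k\leq1/q\leq2k$.

\begin{theorem}\label{thm:general}
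Let $\rho=0$ and $0<\eps\leq\ell_0<\infty$. In every market, $\E\ell_T\leq\eps$ whenever
\[
T\geq2k\left(\frac4\eps+2\log\frac{\ell_0}\eps\right).
\]
\end{theorem}

If the process starts from the equal split, then $\ell_0\leq\log n$.

\begin{proof}
Assume \eqref{eq:scale}, and let the current loss be $\ell$. For $i\neq h$ let $I_{ih}$ indicate that $i$ and $h$ share a cluster, and put $I_{ii}=q$. Fix $\alpha\in[0,1)$, and consider the trial move in which every $h$ hands the bundle $\alpha I_{ih}\,x_h\circ x_i^*$ to every $i$. This move stays within clusters, so the lift does at least as well. Define
\[
Y_i=\sum_h I_{hi}\,\frac{v_i\cdot(x_i\circ x_h^*)}{u_i},\qquad Z_i=\sum_hI_{ih}\,v_i\cdot(x_h\circ x_i^*).
\]
Both lie in $[0,1]$ and have mean $q$. The trial utility of $i$ is
\[
u_i(1-\alpha Y_i)+\alpha Z_i\geq u_i(1-\alpha Y_i)(1+\alpha Z_i/u_i).
\]
By concavity, her log-utility rises by at least $Y_i\log(1-\alpha)+Z_i\log(1+\alpha/u_i)$. The function $s\mapsto\log(1+\alpha e^s)$ is convex and $\avg\log(1/u_i)=\ell$. So the loss falls in expectation by at least $q\log((1-\alpha)(1+\alpha e^\ell))$. For $\alpha=(1-e^{-\ell})/2$ this equals
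\[
2q\log\cosh(\ell/2)=q\int_0^\ell\tanh(s/2)\,ds\geq q\int_0^\ell\frac{s}{2+s}\,ds\geq\frac{q\ell^2}{4+2\ell}.
\]
The last expression is convex in $\ell$, so $y_t=\E\ell_t$ satisfies $y_t-y_{t+1}\geq qy_t^2/(4+2y_t)$. Consequently $4/y_t-2\log y_t$ grows by at least $q$ per round. While $y_t>\eps$, its total growth is less than $4/\eps+2\log(\ell_0/\eps)$.
\end{proof}

\subsection{Markets That Have an Abstraction}

The following definition covers both representative buyers and representative items. Fix positive prices $p$ that sum to $n$, not necessarily equilibrium prices, and a scaling of the rows of $V$ with $v_{ij}\leq p_j$ for all $i,j$.

\begin{defn}\label{def:abs}
An \emph{$(N,\delta)$-abstraction} at $p$ consists of at most $N$ nonzero bundles $z_c\in\R_+^m$ that sum to $\one$, together with spendings $\theta_{ic}\geq0$, such that
\[
\sum_c\theta_{ic}=1,\qquad\sum_i\theta_{ic}=p\cdot z_c,\qquad v_{ij}\geq(1-\delta)p_j\ \text{ whenever }\theta_{ic}z_{cj}>0\text{ for some }c .
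\]
It \emph{refines} another abstraction, with the same prices and scaling, if its bundles can be partitioned into groups whose sums are the bundles of the other.
\end{defn}

For example, suppose that $(1-\delta)\hat V\leq V\leq\hat V$ entrywise. Take an equilibrium of $\hat V$, and scale both matrices so that $\hat V$ satisfies \eqref{eq:scale}. If $\hat V$ has $N$ distinct rows, then the bundles of its $N$ representative buyers form an $(N,\delta)$-abstraction. If it has $N$ distinct columns, then its $N$ representative items do.

The starting allocation $X^0$ enters our bounds only through
\[
Q=\avg(p\cdot x_i^0)^2 .
\]
We always have $1\leq Q\leq n$, and $Q=1$ for the equal split.

\begin{theorem}\label{thm:abstraction}
There is an absolute constant $C$ with the following property. Let $\delta\leq1/2$, and suppose that the market has an $(N,\delta)$-abstraction that refines an $(N_0,1/2)$-abstraction, where $N_0\leq N$. Let $0<\rho\leq\eps\leq1/2$ and $L=\log(4QN/\rho)$. Then from any start, the pairwise lift satisfies $\E\ell_T\leq C(\delta+\eps)$ whenever
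\[
T\geq C\left(\frac N\eps+\frac{N_0^2L^4}{\eps^2}\right).
\]
\end{theorem}

We defer the proof to the Appendix. An abstraction refines itself, so $N_0=N$ is always allowed. The process does not depend on the abstraction, so the bound holds for all abstractions at once.

\begin{remark}
The reserve cannot be dropped. Let $m=n$. Buyer $1$ values item $1$ at $1$ and every other item at $e^{-n}$. All other buyers value item $1$ at $1/2$ and every other item at $1$. This market has two distinct rows. Start with one item per buyer, with item $1$ held by buyer $2$. If $\rho=0$, the loss is at least $1-o(1)$ until buyer $1$ meets a holder of item $1$. Whole items can be kept intact in all other meetings, and then this takes $\Omega(n)$ rounds, provided that buyer $1$'s own meetings move nothing. They do not, since she and any partner who holds one ordinary item are already at their local optimum.
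\end{remark}

\subsection{Low-Rank Markets}

In a low-rank market $N_0$ is a constant, and $N$ grows like $\delta^{-(d-1)/2}$. In the next theorem $Q$ is measured at the equilibrium prices of $\hat V$.

\begin{theorem}\label{thm:rank}
Suppose that $(1-\delta)\hat V\leq V\leq\hat V$, where $\hat V$ has rank at most $d$ and $0\leq\delta\leq1/4$. Let $0<\rho\leq\eps\leq1/4$. Then from any start, the pairwise lift has expected loss $O(\delta+\eps)$ after
\[
O_d\left(\eps^{-(d+1)/2}+\eps^{-2}\log^4(Q/\rho)\right)
\]
rounds.
\end{theorem}

For $Q=1$ and $\rho=\eps$, this is $O_d(\eps^{-(d+1)/2})$ when $d\geq4$ and $O(\eps^{-2}\log^4(1/\eps))$ when $d\leq3$.

\begin{proof}
We may assume that the rank is exactly $d$. Let $(p,X^*)$ be an equilibrium of $\hat V$, and scale both matrices so that $\hat V$ satisfies \eqref{eq:scale}. Write
\[
r_{ij}=\hat v_{ij}/p_j=\mathbf a_i\cdot\mathbf b_j\in[0,1],\qquad\mathbf a_i,\mathbf b_j\in\R^d,
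\]
and let $\mathcal K$ be the convex hull of the vectors $\pm\mathbf b_j$. By John's theorem, we may choose coordinates in which $\mathcal B\subseteq\mathcal K\subseteq\sqrt d\,\mathcal B$, where $\mathcal B$ is the unit ball. Since $\mathbf a_i\cdot\mathbf b\leq1$ on $\mathcal K$, we have $\|\mathbf a_i\|\leq1$. Put $\nu_i=\mathbf a_i/\|\mathbf a_i\|$.

Call $(i,j)$ a \emph{purchase} if $x^*_{ij}>0$, in which case $r_{ij}=1$. Following \citet{dudley}, represent it by the point $\mathbf b_j+\nu_i$. This point maximizes the inner product with $\nu_i$ over $\mathcal K+\mathcal B$, so it lies on the boundary of that body. If the points of two purchases $(i,j)$ and $(i',j')$ are within distance $h$, then
\[
1-r_{ij'}\leq\frac{1-r_{ij'}}{\|\mathbf a_i\|}+\frac{1-r_{i'j}}{\|\mathbf a_{i'}\|}=(\nu_i-\nu_{i'})\cdot(\mathbf b_j-\mathbf b_{j'})\leq\frac{h^2}4 ,
\]
because $\mathbf y\cdot\mathbf y'\leq\|\mathbf y+\mathbf y'\|^2/4$ for all vectors $\mathbf y,\mathbf y'$.

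Partition $\R^d$ into a grid of cubes of diameter $h\leq1$. The $h$-neighborhood of the boundary of $\mathcal K+\mathcal B$ has volume $O_d(h)$, so only $O_d(h^{-(d-1)})$ cubes contain a purchase. For each such cube $c$, let
\[
z_{cj}=\sum_{i:(i,j)\in c}x^*_{ij},\qquad\theta_{ic}=\sum_{j:(i,j)\in c}p_jx^*_{ij}.
\]
This is an abstraction of $V$ with error at most $\delta+h^2/4$. Taking $h=1$ gives an $(O_d(1),1/2)$-abstraction. Subdividing the cubes dyadically until $\sqrt\eps<h\leq2\sqrt\eps$ gives an $(O_d(\eps^{-(d-1)/2}),\delta+\eps)$-abstraction that refines it. Now apply Theorem~\ref{thm:abstraction}.
\end{proof}

\begin{remark}
A two-buyer market is solved by sorting the pooled items by the ratio of the two values, and at most one item needs to be split. If each item starts with a single holder, then $T$ rounds read $O(T(m+nT))$ entries of $V$, in addition to each buyer's value for the whole supply. For fixed $d$ and $\eps$, this is linear in $n+m$ up to logarithmic factors.
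\end{remark}

\subsection{Tightness of the Rates}

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item Let $k\geq2$, let $n\geq2k$ be a multiple of $k$, and let $\eps\leq1/6$. There are a market and a start with $\ell_0=O(\eps)$ such that, for $\rho=0$, we have $\E\ell_T\geq\eps$ for all $T\leq k/(160\eps)$.
\item For each $d\geq3$ there is a constant $c_d>0$ such that the following holds for all $\eps\leq c_d$. There are a market of rank at most $d$ with all values in $[1/2,1]$, and a start with $Q=1$, such that the pairwise lift with any $\rho\in[0,\eps]$ has $\E\ell_T\geq\eps$ for all $T\leq c_d\,\eps^{-(d+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both markets have $m=n$, with the indices arranged in cycles. Buyer $i$ values item $i$ at $1$, the next item $i+1$ of her cycle at $\beta=1-\gamma\geq2/3$, and everything else at less than $\beta$. In equilibrium all prices are $1$ and buyer $i$ gets item $i$. We start by giving her item $i+1$.

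We will see that item $i$ is only ever held by buyers $i$ and $i-1$. Let $f_i$ be the share held by buyer $i$, which is initially $0$. Then
\[
u_i=e_i+f_i+\beta(1-f_{i+1}),
\]
where the reserve contributes $e_i\in[0,\rho]$, and $\rho\leq\gamma$ in both parts. Since $\log z\leq z-1$,
\begin{equation}\label{eq:losslb}
\ell_T\geq1-\frac{\avg u_i}{1+\rho}\geq\frac{\gamma(1-\avg f_i)}{1+\rho}.
\end{equation}
As a function of $f_i$ alone, $u_{i-1}u_i$ is a concave quadratic. It is maximized when $u_{i-1}=\beta u_i$, that is, when
\[
2f_i=f_{i-1}+f_{i+1}+\Big[\frac{e_{i-1}+\gamma f_{i-1}}\beta-e_i+\gamma(1-f_{i+1})\Big].
\]
The bracket lies in $[-\gamma,4\gamma]$. Clipping $f_i$ to $[0,1]$ can only move it toward the average of its neighbors. So whenever $f_i$ has just been optimized,
\begin{equation}\label{eq:mid}
\Big|f_i-\frac{f_{i-1}+f_{i+1}}2\Big|\leq2\gamma .
\end{equation}

\emph{Part 1.} Use a single cycle, $\gamma=2\eps$, and value $0$ for all other pairs. No local market gives an item to a buyer who does not value it, and $f_i$ can change only if buyers $i-1$ and $i$ share a cluster.

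Consider a maximal run of $r<n$ consecutive buyers in one cluster. Its two end shares are unchanged, and its $r-1$ interior shares all satisfy \eqref{eq:mid} after the round. By the discrete maximum principle, the $a$th interior share exceeds the linear interpolation of the end shares by at most $2\gamma a(r-a)\leq\gamma r^2/2$.

The interpolation is a row-stochastic linear map of $f$ that depends only on the partition. Its expectation is circulant, so it preserves $\avg f_i$ in expectation. A given item is interior to a run of length $r$ with probability at most $(r-1)q^{r-1}$, and $q\leq1/2$. Thus $\E\avg f_i$ grows in each round by at most
\[
\sum_{r\geq2}(r-1)q^{r-1}\,\frac{\gamma r^2}2\leq40\gamma q\leq\frac{80\eps}k .
\]
It stays at most $1/2$ for $k/(160\eps)$ rounds, and \eqref{eq:losslb} gives the claim.

\emph{Part 2.} Use $n/3$ cycles of length three and $\gamma=4\eps$, and suppose that all other values are at most $1-12\gamma$. We claim that the state keeps the form above, and that the shares within each cycle differ by at most $4\gamma$. In any such state all utilities lie in $[1-5\gamma,1+5\gamma]$.

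Given a meeting, define a candidate outcome as follows. If the buyers lie in different cycles, change nothing. If they are $i-1$ and $i$, optimize $f_i$ alone. By \eqref{eq:mid} the candidate satisfies the claim. Apart from the item that the two buyers may share, every pooled item is held by the one with the strictly larger ratio of value to utility, because
\[
\frac{1-\gamma}{1+5\gamma}>\frac{1-12\gamma}{1-5\gamma}.
\]
So the candidate satisfies the optimality conditions of the local market. It is the only optimum: the optimal utilities are unique, the strict inequality fixes the other items, and the utilities then fix $f_i$. This proves the claim.

By \eqref{eq:mid}, the largest share in a cycle grows by at most $2\gamma$ per meeting inside that cycle. Such a meeting has probability $3/(n-1)$ in each round. For $T\leq(n-1)/(12\gamma)$ we get $\E\avg f_i\leq1/2$, and hence $\E\ell_T\geq\gamma/4=\eps$.

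It remains to realize these values in rank $d$ with $n=\Omega_d(\gamma^{-(d-1)/2})$. Let $s=\sqrt{12\gamma}$, which we may assume is at most $1/8$. Choose an even number $\Omega_d(s^{-(d-1)})$ of unit vectors in $\R^d$ that are pairwise at least $6s$ apart and lie within distance $1/4$ of a fixed unit vector. For each such center $\mathbf o$, choose orthonormal vectors $\mathbf e,\mathbf e'$ perpendicular to it, and form the circle
\[
\sqrt{1-s^2}\,\mathbf o+s(\mathbf e\cos\alpha+\mathbf e'\sin\alpha).
\]
For $i=0,1,2$, place buyer $i$ at angle $2\pi i/3$ and item $i$ at angle $2\pi i/3-\pi/3+\omega$, where $\omega\in(0,\pi/6)$. The inner products of buyer $i$ with items $i$, $i+1$ and $i+2$ are
\[
\lambda:=1-s^2\big(1-\cos(\tfrac\pi3-\omega)\big)\geq1-\tfrac{s^2}2,\qquad\lambda-\sqrt3s^2\sin\omega,\qquad1-s^2(1+\cos\omega)\leq\lambda-s^2 .
\]
Every point is within $2s$ of its center. So points on different circles are at least $2s$ apart, and their inner product is at most $1-2s^2\leq\lambda-s^2$. Any two points are within distance $1$, so every inner product is at least $1/2$. By continuity, choose $\omega$ with $\sqrt3\sin\omega=\lambda/12$. The inner products divided by $\lambda$ are the required values.
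\end{proof}

\section{Conclusion and Future Directions}

Repeating the recursive lift with random clusters drives every market to equilibrium. When the market has a small abstraction, the existence of that abstraction is enough to make the pairwise process fast, and in fixed rank $d\geq3$ we have determined the exponent.

Several gaps remain. We do not know the exponent in rank two, or whether the logarithms in rank three are needed. Part~1 of Theorem~\ref{thm:lower} suggests that $N/\eps$ is the natural term in Theorem~\ref{thm:abstraction}, and the term $N_0^2/\eps^2$ may be an artifact of our proof. Our lower bounds start from a chosen allocation of equal wealth, so convergence from the equal split could be faster. We have treated only equal budgets and guarantees that average over buyers. We have not optimized the constants or tested the process on data.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:abstraction}}

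We call the two abstractions \emph{fine} and \emph{coarse}. Lemma~\ref{lem:fine} uses the fine one to show that a round makes progress unless some buyers are very poor or some holdings are large. Lemma~\ref{lem:coarse} uses the coarse one to show that these cases also lead to progress, unless much of the supply sits in hoards. Lemma~\ref{lem:hoard} shows that hoards cannot persist.

\subsection{Notation and Basic Estimates}

Fix the current allocation, and let $w_i=p\cdot x_i$ be the \emph{wealth} of buyer $i$. Then $\avg w_i=1$ and $0<u_i\leq w_i+\rho$. Define
\[
G=\rho-\avg\log u_i=\avg(w_i+\rho-1-\log u_i).
\]
Since $v_{ij}\leq p_j$, the AM--GM inequality gives $W(X^*)\leq0$. So the loss of the output is at most $G$. The $i$th summand on the right is at least $\phi(u_i)$ and at least $\phi(w_i+\rho)$. We have $\phi(z)\geq z/2$ for $z\geq8$ and $\phi(z)\geq1$ for $z\leq1/8$. Therefore $G\geq0$ and, for $z\geq8$,
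\begin{equation}\label{eq:tails}
\avg\big(w_i\ind[w_i\geq8]\big)\leq2G,\qquad\avg\ind[u_i>z]\leq\frac{2G}z,\qquad\avg\ind[u_i<\tfrac18]\leq G .
\end{equation}

Suppose that $i\neq h$ meet, and let primes denote values after the meeting. By first-order optimality, $\tilde u_i/u_i'+\tilde u_h/u_h'\leq2$ for all utilities $(\tilde u_i,\tilde u_h)$ that the pair can attain. Giving the whole pool to $i$ shows that
\begin{equation}\label{eq:half}
u_i'\geq\tfrac12(u_i+v_i\cdot x_h).
\end{equation}
Let $\Gamma_{ih}=\log(u_i'u_h')-\log(u_iu_h)\geq0$, and put $\Gamma_{ii}=0$. The expected decrease of $G$ in the next round is
\[
D=\frac1{2n(n-1)}\sum_{i,h}\Gamma_{ih}.
\]

Take either abstraction, and call its error $\delta'$. Define the \emph{mass} of bundle $c$, the \emph{holding} of $h$ in it, and the relative value to $h$ of one unit of money's worth of that holding:
\[
\mu_c=\frac{p\cdot z_c}n,\qquad w_{hc}=p\cdot(x_h\circ z_c),\qquad b_{hc}=\frac{v_h\cdot(x_h\circ z_c)}{u_hw_{hc}} .
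\]
We set $b_{hc}=0$ if $w_{hc}=0$. Note that $b_{hc}\leq1/u_h$ and $\sum_cb_{hc}w_{hc}\leq1$.

Draw a triple $(i,c,h)$, to be read as a recipient, a bundle and a holder, with probability
\[
F(i,c,h)=\frac{\theta_{ic}w_{hc}}{n^2\mu_c}.
\]
Under $F$ the recipient $i$ is uniform, the pair $(c,h)$ has probability $w_{hc}/n$, and $c$ has probability $\mu_c$. Hence
\begin{equation}\label{eq:F}
\E_F\,b_{hc}\leq1,\qquad\E_F\,\frac{\mu_c\Gamma_{ih}}{w_{hc}}\leq\frac1{n^2}\sum_{i,h}\Gamma_{ih}\leq2D .
\end{equation}
For every triple in the support of $F$ and every $0\leq t<w_{hc}$,
\begin{equation}\label{eq:transfer}
\Gamma_{ih}\geq\log\Big(1+\frac{(1-\delta')t}{u_i}\Big)+\log(1-b_{hc}t).
\end{equation}
If $i\neq h$, this holds because $h$ could hand a fraction $t/w_{hc}$ of $x_h\circ z_c$ to $i$. If $i=h$, then $b_{hc}\geq(1-\delta')/u_i$ and the right-hand side is at most $0$.

\subsection{Progress in One Round}

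Fix the constants $A=120$ and $K_0=192A$, and let $\eta=\eps/(N_0L)$. Note that $L>2$, $\rho\eta\leq1/e$ and $\log(1/(\rho\eta))\leq3L$. For a parameter $R\geq1$, define
\[
P=\avg\Big(\log\frac1{Au_i}\Big)_+,\qquad\Xi=\Pr\nolimits_F[w_{hc}>K_0],\qquad H=\Pr\nolimits_F[\mu_c\geq\eta,\ w_{hc}>R],
\]
where $F$ belongs to the coarse abstraction. These measure poverty, large holdings and hoards, respectively.

\begin{lemma}\label{lem:fine}
$G\leq\rho+A\delta+P+A\Xi+4A\sqrt{K_0ND}$.
\end{lemma}

\begin{proof}
In this proof $F$ belongs to the fine abstraction. Each coarse holding is a sum of fine holdings, so $\Pr_F[w_{hc}>K_0]\leq\Xi$. Let
\[
a_i=\min(1/u_i,A),\qquad\sigma=\big((1-\delta)a_i-b_{hc}\big)_+\in[0,A].
\]
By \eqref{eq:F} and the inequality $a-1\geq\log a$,
\[
\E_F\,\sigma\geq\avg a_i-1-A\delta\geq\avg\log a_i-A\delta=G-\rho-P-A\delta .
\]

Consider a triple with $\sigma>0$ and $w_{hc}\leq K_0$, and note that $b_{hc}\leq A$. Let $t=\sigma w_{hc}/(4A^2K_0)$. Then $t<w_{hc}$ and $At\leq1/4$. Since $\log(1+y)\geq y-y^2$ for $y\geq-1/2$, inequality \eqref{eq:transfer} gives
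\[
\Gamma_{ih}\geq\sigma t-2A^2t^2\geq\frac{\sigma t}2=\frac{\sigma^2w_{hc}}{8A^2K_0}.
\]
By \eqref{eq:F}, $\E_F(\mu_c\sigma^2\ind[w_{hc}\leq K_0])\leq16A^2K_0D$. We also have $\E_F(1/\mu_c)\leq N$. The Cauchy--Schwarz inequality now yields $\E_F\,\sigma\leq A\Xi+4A\sqrt{K_0ND}$.
\end{proof}

\begin{lemma}\label{lem:coarse}
We have
\[
P\leq3\eps+3LH+\frac G4+\frac{2RD}\eta,\qquad\Xi\leq\eps+H+\frac G{4A}+\frac{2RD}\eta .
\]
\end{lemma}

\begin{proof}
We use the coarse abstraction. Call a triple \emph{light} if $\mu_c<\eta$, \emph{hoarded} if $\mu_c\geq\eta$ and $w_{hc}>R$, and \emph{regular} otherwise. By \eqref{eq:F},
\begin{equation}\label{eq:reg}
\E_F\Big(\frac{R\,\Gamma_{ih}}{w_{hc}}\,\ind[\text{regular}]\Big)\leq\frac{2RD}\eta .
\end{equation}

Since $i$ is uniform, $P=\E_F(\log(1/(Au_i)))_+$. On the support of $F$, the reserve guarantees
\begin{equation}\label{eq:floor}
u_i\geq\rho\,v_i\cdot z_c/n\geq\rho\mu_c/2,
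\end{equation}
so the integrand is at most $\log(1/(\rho\mu_c))$. Hoarded triples therefore contribute at most $3LH$. The function $\mu\log(1/(\rho\mu))$ increases on $(0,\eta]$, so light triples contribute at most $3N_0\eta L=3\eps$.

For a regular triple, apply \eqref{eq:transfer} with $t=w_{hc}/(8R)$. Here $b_{hc}t\leq1/8$, so $\log(1-b_{hc}t)\geq-2b_{hc}t$. Using concavity and $w_{hc}/R\leq1$ for the other term, we obtain
\[
\Gamma_{ih}\geq\frac{w_{hc}}R\Big(\log\frac1{16u_i}-\frac{b_{hc}}4\Big).
\]
As $A\geq16e^2$ and $\Gamma_{ih}\geq0$, it follows that
\[
\Big(\log\frac1{Au_i}\Big)_+\leq\frac{R\,\Gamma_{ih}}{w_{hc}}+\frac{b_{hc}}4\,\ind[b_{hc}>8].
\]
If $b_{hc}>8$ then $u_h<1/8$. Since $\sum_cb_{hc}w_{hc}\leq1$, inequality \eqref{eq:tails} gives $\E_F(b_{hc}\ind[b_{hc}>8])\leq G$. Together with \eqref{eq:reg}, this proves the bound on $P$.

For $\Xi$, light triples have probability at most $N_0\eta\leq\eps$, and hoarded triples have probability $H$. By \eqref{eq:tails}, triples with $u_i>K_0/24$ have probability at most $48G/K_0=G/(4A)$. Every remaining triple with $w_{hc}>K_0$ is regular and has $u_i<w_{hc}/24$. Since $v_i\cdot x_h\geq w_{hc}/2$, this forces $i\neq h$. By \eqref{eq:half}, $u_i'\geq w_{hc}/4>6u_i$ and $u_h'\geq u_h/2$, so $\Gamma_{ih}\geq\log3>1$. Thus $R\,\Gamma_{ih}/w_{hc}\geq1$, and by \eqref{eq:reg} these triples have probability at most $2RD/\eta$.
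\end{proof}

Substitute Lemma~\ref{lem:coarse} into Lemma~\ref{lem:fine} and move $G/2$ to the left. For an absolute constant $C_1\geq1$, every allocation and every $R\geq1$ satisfy
\begin{equation}\label{eq:state}
G\leq C_1\Big(\delta+\eps+LH+\frac{RD}\eta+\sqrt{ND}\Big).
\end{equation}

\subsection{Hoards Do Not Persist}

Let $K=640C_1L/\eta$ and $R=40K$. Define
\[
\psi(w)=\int_0^w\Big(\log\frac yK\Big)_+dy,\qquad\chi(u)=(u-5K)_+,\qquad\Psi=\avg\Big(\psi(w_i)-\frac{\chi(u_i)}5\Big).
\]
The first part of $\Psi$ falls when a hoard is split. The second falls when a hoard passes intact to a buyer who values it. By \eqref{eq:half}, she cannot later lose that utility unless wealth is split.

\begin{lemma}\label{lem:hoard}
The expected change of $\Psi$ in one round is at most $4G/K-\eta H/80$.
\end{lemma}

\begin{proof}
Let $J(a,b)=\psi(a+b)-\psi(a)-\psi(b)=\int_0^b(\psi'(a+y)-\psi'(y))\,dy$. The derivative $\psi'$ is nondecreasing, is $(1/K)$-Lipschitz, and vanishes on $[0,K]$. Hence
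\begin{equation}\label{eq:Jup}
0\leq J(a,b)\leq\frac{ab}K\big(\ind[a>K/2]+\ind[b>K/2]\big).
\end{equation}
If $a\geq b$ and $a\geq2K$, the integrand equals $\log((a+y)/\max(y,K))\geq\log2$. In that case $J(a,b)\geq b\log2$.

Consider a meeting of $i$ and $h$, and write $\Delta_i=\chi(u_i')-\chi(u_i)$. We claim that
\begin{equation}\label{eq:claim}
(-\Delta_i)_++(-\Delta_h)_+\leq5J(w_i',w_h').
\end{equation}
By symmetry assume that $w_i'\geq w_h'$, and assume that the left-hand side is positive. Then one of the two buyers had utility above $5K$, so the pool costs at least $4K$. Therefore $w_i'\geq2K$ and $J(w_i',w_h')\geq w_h'\log2$.

Buyer $i$ receives the whole pool except for a bundle of price $w_h'$, so $-\Delta_i\leq w_h'$. If $\Delta_h<0$, then $u_h>5K$. By \eqref{eq:half} we then have $w_h'+\rho\geq u_h'\geq u_h/2>2$, so $w_h'\geq\rho$ and
\[
-\Delta_h\leq u_h-u_h'\leq u_h'\leq2w_h'.
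\]
Since $3<5\log2$, this proves \eqref{eq:claim}.

A meeting conserves wealth, so it changes $\psi(w_i)+\psi(w_h)$ by $J(w_i,w_h)-J(w_i',w_h')$. By \eqref{eq:claim}, it changes $n\Psi$ by at most
\[
J(w_i,w_h)-\tfrac15\big((\Delta_i)_++(\Delta_h)_+\big).
\]
By \eqref{eq:Jup} and \eqref{eq:tails}, the expected contribution of the $J$ terms to $\Psi$ is
\[
\frac1{2n(n-1)}\sum_{i\neq h}J(w_i,w_h)\leq\frac n{(n-1)K}\avg\big(w_i\ind[w_i>K/2]\big)\leq\frac{4G}K .
\]

For the other terms, suppose that $u_i\leq5K$, and that $\theta_{ic}>0$ and $w_{hc}>R$ for some coarse bundle $c$. Then $h\neq i$, because $v_i\cdot x_h\geq w_{hc}/2>5K$. If the two meet, \eqref{eq:half} gives $\Delta_i\geq w_{hc}/4-5K\geq w_{hc}/8$. We average this bound over $c$ with the weights $\theta_{ic}$, and then over the partner $h$:
\[
\E\avg(\Delta_i)_+\geq\frac1{8n^2}\sum_{c,h}w_{hc}\ind[w_{hc}>R]\sum_{i:u_i\leq5K}\theta_{ic}.
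\]
By Markov's inequality, at most $2n/(5K)\leq\eta n/2$ buyers have $u_i>5K$. So the inner sum is at least $\eta n/2$ whenever $\mu_c\geq\eta$, and the right-hand side is at least $\eta H/16$. Dividing by $5$ completes the proof.
\end{proof}

\subsection{Summing Over Rounds}

We first bound the range of $\Psi$. From below, $\Psi\geq-\frac15\avg u_i\geq-1$. From above, $\psi(w)\leq w\log(1+w)$, so Jensen's inequality with weights $w_i/n$ gives $\Psi\leq\log(1+\avg w_i^2)$. A meeting raises $w_i^2+w_h^2$ by at most $2w_iw_h$, so a round raises $\E\avg w_i^2$ by at most $2$. Using subscripts for time, we conclude that $\E\Psi_t\leq\log(1+Q+2t)$.

Let $g_t=\E G_t$, which is nonincreasing. Consider the rounds $t,\ldots,t+\tau-1$, and let $\bar g$, $\bar H$ and $\bar D$ be the averages of $\E G$, $\E H$ and $\E D$ over them. Put $\Lambda=1+\log(1+Q+2t)$. Telescoping $G$ and $\Psi$, and using Lemma~\ref{lem:hoard}, gives
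\[
\bar D\leq\frac{g_t}\tau,\qquad\bar H\leq\frac{80}\eta\Big(\frac{4\bar g}K+\frac\Lambda\tau\Big).
\]
Now average \eqref{eq:state} over these rounds, applying Jensen's inequality to the square root. By the choice of $K$, the coefficient of $\bar g$ on the right is $320C_1L/(\eta K)=1/2$. So for an absolute constant $C_2$,
\[
g_{t+\tau}\leq\bar g\leq2C_1(\delta+\eps)+C_2\left(\frac{L\Lambda}{\eta\tau}+\frac{Lg_t}{\eta^2\tau}+\sqrt{\frac{Ng_t}\tau}\right).
\]
Thus, if $g_t\leq y$ and $y\geq8C_1(\delta+\eps)$, then $g_{t+\tau}\leq y/2$ for some
\[
\tau=O\Big(\frac{L\Lambda}{\eta y}+\frac L{\eta^2}+\frac Ny\Big).
\]

By \eqref{eq:floor}, $g_0\leq\rho+\sum_c\mu_c\log(2/(\rho\mu_c))\leq\rho+\log(2N_0/\rho)\leq2L$. After $O(L)$ halvings we reach $g\leq8C_1(\delta+\eps)$. The terms in $1/y$ form a geometric series, so the total number of rounds is
\[
O\left(\frac{N_0L^2\Lambda}{\eps^2}+\frac{N_0^2L^4}{\eps^2}+\frac N\eps\right),
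\]
where $\Lambda$ is evaluated at the start of the last halving.

Let $T_0=C(N/\eps+N_0^2L^4/\eps^2)$. For every halving that starts by time $T_0$, we have $\Lambda=O(L+\log C)$. So these halvings together take $O(T_0(1+\log C)/C)$ rounds, which is less than $T_0$ when $C$ is a sufficiently large absolute constant. Hence all the halvings are complete by time $T_0$. For $T\geq T_0$ we obtain $\E\ell_T\leq g_T\leq8C_1(\delta+\eps)$. \qed

\end{document}
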